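# The cost of a complete Sobol decomposition: a sharp tradeoff between explorations and repetitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model with $p$ inputs has $2^p-1$ Sobol indices. The worst-case number of runs needed to estimate all of them to within $\varepsilon$, or to rank them with tolerance $2\varepsilon$, is determined to first order in the exponent. The models may be stochastic or deterministic. They have independent uniform inputs, a bounded output, and a mean response whose variance is bounded below. No smoothness is assumed. If $\varepsilon\to0$ and $\log(1/\varepsilon)=o(p)$, the best sequential design uses $e^{(1+o(1))\Gamma}$ runs, where $\Gamma=\pi\sqrt{p\log(1/\varepsilon)/2}$. If at most $m\ge2$ runs may share the input values drawn in one exploration, the exponent becomes $\max(\Gamma,2\Gamma-\log m)$. Thus independent pick-freeze pairs cost the square of the optimum, and repetitions that redraw some of the inputs halve the exponent. Upper and lower bounds are also given for arbitrary bounded linear combinations of variance components, in terms of a linear program.

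**Key words.** Sobol indices, interactions, explorations, repetitions, sequential design, minimax cost.

**AMS subject classifications.** 65C05, 62L05, 62C20, 68Q17

## 1. Introduction

Sobol's decomposition [18] splits the variance of a model among the $2^p-1$ groups of its inputs. It is seldom computed in full, and total indices were introduced to avoid its cost [8]. An index of order $k$ is an alternating sum of $2^k$ pick-freeze covariances. Owen [16] reduced the work to $2^{\lfloor k/2\rfloor}+2^{\lceil k/2\rceil}$ calls per Monte-Carlo sample, which is still exponential in $k$.

For a stochastic model, the budget must also be divided between explorations of the input space and repetitions. Mazo [14] studied this tradeoff for first-order indices, with the aim of ranking the inputs. Related allocation problems are treated in [10, 19, 20]. These works tune particular estimators of variances of conditional expectations. They do not say how many calls a complete analysis needs, or how much repetitions can gain when both the design and the estimator are free.

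Both questions are answered here, to first order in the exponent. The models have independent uniform inputs, a bounded output and a mean response with variance bounded below, and they need not be smooth. Let $\varepsilon\to0$ with $\log(1/\varepsilon)=o(p)$. With at most $m$ calls per exploration, the smallest budget $T_m$ that gives every index to within $\varepsilon$, for every such model, satisfies
$$
\log T_m\sim\max(\Gamma,\;2\Gamma-\log m),\qquad \Gamma=\pi\sqrt{\tfrac12\,p\log(1/\varepsilon)} .
$$
The case $m=\infty$ covers all sequential procedures, including those that fit metamodels. So the cost of the whole decomposition is subexponential in $p$, and no method makes it polynomial. The lower bound already holds for ranking two given indices of a deterministic model.

Several ideas come from elsewhere. The order $\sqrt{p\log(1/\varepsilon)}$ is that of approximate inclusion–exclusion [13, 9, 1]. Nadimpalli and Patel [15] obtained this order, up to logarithms in the exponent, for nonadaptive tolerant testing of Boolean juntas. The use of complex analysis to solve the linear program of an estimation problem follows work on population recovery [17, 3]. The search for large indices is that of [7, 11, 4]. Splitting the inputs into two halves is Owen's device [16]. Spreading the budget over scales goes back to Levin [12] and to multilevel Monte-Carlo [5, 6]. To our knowledge, the lower bound over sequential designs, the constant in the exponent and the dependence on $m$ are new.

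Section 2 defines the indices and the designs. Section 3 states the tradeoff and builds a procedure that attains it. Section 4 contains the lower bound, and Section 5 treats other indices. A discussion follows. All proofs are in the appendices.

## 2. Complete sensitivity analysis of a stochastic model

### 2.1. The model and its indices

Write $Y=f(X,Z)$, where $X$ is uniform on $[0,1]^p$ and $Z$ is a hidden noise independent of $X$. A call at $x$ returns $f(x,Z)$ with a fresh copy of $Z$. The model is deterministic if $f$ does not depend on $Z$.

Let $[p]=\{1,\dots,p\}$, and let $\mathcal U$ be the set of its nonempty subsets. The mean response $g(x)=\mathrm Ef(x,Z)$ has the orthogonal decomposition $g=\sum_{u\subseteq[p]}g_u$. Here $g_u$ depends only on $x_u$ and has integral zero in each $x_j$, $j\in u$. Put $V_u=V_u(g)=\mathrm Eg_u(X)^2$, so that $V_\emptyset=(\mathrm EY)^2$. As in [14], the indices of the first and second kind are
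$$
S'_u=\frac{V_u}{\operatorname{Var}Y},\qquad S''_u=\frac{V_u}{\operatorname{Var}g(X)},\qquad u\in\mathcal U .
$$
The symbol $S_u$ stands for either kind.

Fix $v_0\in(0,1/4]$. Let $\mathcal M_p$ be the class of models with $|f|\le1$ and $\operatorname{Var}g(X)\ge v_0$.

### 2.2. Designs

A *procedure with budget $T$* makes at most $T$ calls. Each point may depend on the previous outputs and on auxiliary random numbers.

**Definition 2.1.** Let $m\ge2$ be an integer. A procedure with budget $T$ has *at most $m$ calls per exploration* if its calls form at most $T$ groups, called explorations, with the following properties.

- Each exploration comes with $m+1$ fresh independent copies of $X$.
- Each of its calls takes every coordinate from the corresponding coordinate of one of these copies.
- It contains at most $m$ calls.

The value $m=\infty$ means that there is no restriction on the procedure.

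Explorations may be interleaved, and their sizes may depend on the data. Independent pick-freeze pairs have $m=2$. The scheme of [14] with $r$ repetitions has $m=(p+1)r$. In [14] a repetition reruns the same input. We use the word more broadly: a repetition may also redraw some coordinates.

### 2.3. Estimation and ranking

The *estimation task* is to return numbers $\widehat S_u$ with $\max_{u\in\mathcal U}|\widehat S_u-S_u|\le\varepsilon$. The *ranking task* is to order $\mathcal U$ so that $u$ comes before $u'$ whenever $S_u>S_{u'}+2\varepsilon$. A solution of the first task gives a solution of the second.

Let $T_m(p,\varepsilon)$ be the smallest budget of a procedure that has at most $m$ calls per exploration and succeeds with probability at least $2/3$ on every model of $\mathcal M_p$. Put
$$
L=\log(1/\varepsilon),\qquad \Gamma_k=\pi\sqrt{kL/2}.
$$
We work in the range
$$
\kappa\le L\le k/\kappa , \tag{2.1}
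$$
where $\kappa$ is a large constant. As $\kappa\to\infty$, the quantities $1/L$, $L/\Gamma_k$, $(\log k)/\Gamma_k$ and $\Gamma_k/k$ tend to zero uniformly in this range. This is used without further mention. The letter $C$ denotes absolute constants.

## 3. The optimal tradeoff

### 3.1. Main result

**Theorem 3.1.** *For every $\delta>0$ there is $\kappa=\kappa(\delta,v_0)$ such that, if (2.1) holds with $k=p$, then for all $2\le m\le\infty$,*
$$
\bigl|\log T_m(p,\varepsilon)-\max(\Gamma_p,\,2\Gamma_p-\log m)\bigr|\le\delta\,\Gamma_p .
$$
*This holds for both tasks and both kinds of indices. It also holds if $\mathcal M_p$ is restricted to its deterministic models.*

In particular, the cost is $\exp(\Theta(\sqrt p))$ for every sufficiently small fixed $\varepsilon$. Up to a factor $e^{o(\Gamma_p)}$, allowing $m$ calls per exploration divides the budget by $m$, until $m$ reaches $e^{\Gamma_p}$. Beyond that point no design lowers the leading exponent.

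### 3.2. Generating the data

For disjoint sets $I,O\subseteq[p]$, put
$$
V(I,O)=\sum_{u\supseteq I,\ u\cap O=\emptyset}V_u .
$$
Thus $V_u=V(u,[p]\setminus u)$. We first estimate $V(I,O)$ when $|I|\le k$, with $k$ even.

We may assume that $|I|=k$. Otherwise, add fictitious inputs $X_j$ to $I$ and multiply the output by $\operatorname{sign}(X_j-1/2)$ for each of them. This changes neither $V(I,O)$ nor the bound on the output.

For a power series $\Phi(z)=\sum_ac_az^a$ and integers $0\le t\le n$, write
$$
\|\Phi\|_1=\sum_a|c_a|,\qquad \Phi[t,n]=\sum_{a=0}^tc_a\binom ta\Big/\binom na .
$$
Fix $0<\delta\le1/20$ and set
$$
\Omega=\sqrt{8(1+4\delta)kL},\qquad b=\lceil\delta\Omega\rceil,\qquad h=k/2,\qquad d=h-b,\qquad N=2d .
$$
For $|z|<1$ and real $\omega\neq0$, let $\theta=\operatorname{artanh}\sqrt z$ and
$$
\Phi_{1,\omega}(z)=\cos(\omega\theta/2),\qquad \Phi_{2,\omega}(z)=\frac{2\sin(\omega\theta/2)}{\omega\sqrt z}.
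$$
Both functions are even in $\sqrt z$. They are therefore holomorphic in $z$, and their coefficients are real. Let $P_{j,\omega}$ be $(1-z)^b$ times the Taylor polynomial of degree $d$ of $\Phi_{j,\omega}$.

Finally, let $\Xi$ be a sum of $2N$ independent variables with density $1/(2\cosh(\pi\omega/2))$. Then $\mathrm E\,\Xi^2=2N$ and
$$
\mathrm Ee^{i\theta\Xi}=(\cosh\theta)^{-2N},\qquad |\operatorname{Im}\theta|<\pi/2. \tag{3.1}
$$
Let $\mu$ be the probability measure with density $\omega^2/(2N)$ with respect to the law of $\Xi$.

**Proposition 3.2.** *Put $W=e^{(1/2+3\delta)\Gamma_k}$ and $M=e^{\delta\Gamma_k}$. If (2.1) holds with $\kappa=\kappa(\delta)$ large enough, then:*

(i) *$\|P_{j,\omega}\|_1\le W$ for $|\omega|\le\Omega$ and $j=1,2$;*

(ii) *$|P_{j,\omega}[t,h]|\le M$ for $|\omega|\le\Omega$, $j=1,2$ and $0\le t\le h$;*

(iii) *for $0\le t\le k$,*
$$
\Bigl|\int_{-\Omega}^{\Omega}(P_{1,\omega}P_{2,\omega})[t,k]\,\mu(d\omega)-\mathbf 1(t=0)\Bigr|\le\varepsilon .
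$$

The coefficients of these polynomials determine how many inputs a repetition redraws.

> **Algorithm 3.1.** One exploration with $r$ repetitions.
>
> Draw $X$, draw $\omega$ from $\mu$, and split $I$ uniformly at random into halves $I_1,I_2$.
> If $|\omega|>\Omega$, all the variables $U_j$ below are zero.
> Otherwise do the following independently, $r$ times for each $j=1,2$.
>
> 1. Write $P_{j,\omega}=\sum_a c_az^a$, and draw $a$ with probability $|c_a|/\|P_{j,\omega}\|_1$.
> 2. Draw a uniform subset $R\subseteq I_j$ of size $a$.
> 3. Call the model at $X$, with the coordinates in $R\cup O$ redrawn, to get $Y$.
> 4. Record $U_j=\operatorname{sign}(c_a)\,\|P_{j,\omega}\|_1\,Y/W$.

A repetition costs at most two calls and yields a pair $(U_1,U_2)\in[-1,1]^2$. Let $\alpha_j$ be the conditional mean of $U_j$ given $(X,\omega,I_1)$.

**Corollary 3.3.** *Under the conditions of Proposition 3.2,*
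$$
|W^2\,\mathrm E\alpha_1\alpha_2-V(I,O)|\le\varepsilon,\qquad \mathrm E(\alpha_1^2+\alpha_2^2)\le 2M^2/W^2 .
$$

### 3.3. Allocating the repetitions

The means $\alpha_j$ are very small in mean square, which favors many repetitions. They may still be large on rare explorations, which favors many explorations. We therefore give about the same budget to each scale.

**Proposition 3.4.** *Suppose that $\mathrm E(\alpha_1^2+\alpha_2^2)\le\sigma^2$, where $\sigma$ is known. Let $0<\zeta\le\sigma^2\le1/2$ and $1\le r\le\infty$. There is an unbiased estimator of $\mathrm E\alpha_1\alpha_2$ with variance at most $\zeta^2$ that uses at most $r$ repetitions per exploration and at most*
$$
C\,(\sigma^2+1/r)\,\zeta^{-2}\log^4(1/\zeta)
$$
*repetitions in total.*

### 3.4. Finding all the indices

Since $\sum_uV_u\le1$, few components are large. They can be found one input at a time.

> **Algorithm 3.2.** All components of order at most $k$.
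>
> Start with the list $\{\emptyset\}$. For $j=1,\dots,p$:
>
> 1. Replace each set $I$ in the list by $I$ and $I\cup\{j\}$. Drop the sets of size greater than $k$.
> 2. For each set $I$ in the list, estimate $V(I,[j]\setminus I)$ to within $2\varepsilon$ from fresh data.
> 3. Keep the sets whose estimate exceeds $3\varepsilon$. Abort if more than $1/\varepsilon$ remain.
>
> Return the last estimate for each set in the final list, and zero for all other sets.

**Theorem 3.5.** *For every $\delta>0$ there is $\kappa=\kappa(\delta,v_0)$ with the following property. Let $k\le p$ satisfy (2.1), let $2\le m\le\infty$, and put*
$$
\mathcal T=e^{\delta\Gamma_k}\bigl(e^{\Gamma_k}+e^{2\Gamma_k}/m\bigr).
$$
*On $\mathcal M_p$, with at most $m$ calls per exploration and probability at least $2/3$, one can estimate to within $\varepsilon$*

- *any given index of order at most $k$, with $\mathcal T$ calls;*
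- *all indices of order at most $k$ simultaneously, with $p\log(2p)\,\mathcal T$ calls.*

## 4. A lower bound for sequential designs

For $w\in\mathbf R^{\mathcal U}$, put
$$
\eta(w)=\max_{A\in\mathcal U}\Bigl|\sum_{\emptyset\ne u\subseteq A}w_u\Bigr| .
$$
If the variance components change by $w$, no pick-freeze covariance changes by more than $\eta(w)$. The next result shows that such a change is hard to detect by any design. Define
$$
w^1_u=\max(w_u,0)+\mathbf 1(u=[p]),\qquad w^0_u=\max(-w_u,0)+\mathbf 1(u=[p]).
$$

**Proposition 4.1.** *Let $\sum_u|w_u|\le1$, $0<\gamma\le1/2$ and $T\ge1$. There are an integer $Q$, a number $B\geq2$ with $B^2\le C\log(1/\gamma)$, and random functions $H_0,H_1:[0,1]^p\to[-B,B]$, constant on the cells of the grid of mesh $1/Q$, such that:*

(i) *for $i=0,1$, we have $\sum_{u\in\mathcal U}|V_u(H_i)-w^i_u|\le\gamma/10$ with probability at least $19/20$;*

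(ii) *for any procedure with budget $T$ and at most $m$ calls per exploration, the laws of its data and random numbers under $H_0$ and $H_1$ are at total variation distance at most*
$$
\frac1{20}+C\,\eta(w)\sqrt{T\min(T,m)}\;p^{3/2}\log^{5/2}(pT/\gamma).
$$

In (ii), the function $H_i$ is drawn once and then serves as a deterministic model. It remains to find a vector $w$ for which $w_{[p]}$ is far larger than $\eta(w)$.

**Proposition 4.2.** *For every $0<\Omega\le\pi p$ there is $w\in\mathbf R^{\mathcal U}$ with $\sum_u|w_u|\le1$ such that*
$$
\eta(w)\le2\exp\Bigl(\frac{\Omega^2}{8p}-\frac{\pi\Omega}4\Bigr),\qquad
w_{[p]}\ge\frac17\exp\Bigl(\frac{\Omega^2}{8p}-\frac{(\Omega+\sqrt p)^2}{4p-2}\Bigr).
$$

**Theorem 4.3.** *For every $\delta>0$ there is $\kappa=\kappa(\delta)$ with the following property. Let (2.1) hold with $k=p$, and suppose that*
$$
T\min(T,m)\le e^{(2-\delta)\Gamma_p}.
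$$
*Consider any procedure with budget $T$ and at most $m$ calls per exploration that declares which of $S_{\{2\}}$ and $S_{[p]}$ is larger. It is wrong with probability at least $2/5$ on some deterministic model in $\mathcal M_p$ with $|S_{[p]}-S_{\{2\}}|>2\varepsilon$.*

The index $S_{\{2\}}$ can be estimated to within $\varepsilon$, with probability $19/20$, from $O(\varepsilon^{-2})$ pick-freeze pairs. So the index $S_{[p]}$ alone already forces the exponent of Theorem 3.1.

## 5. Other sensitivity indices

A generalized Sobol index [16] is a combination $\Theta_c=\sum_{u\in\mathcal U}c_uV_u$. We assume $|c_u|\le1$. An example is the variance due to interactions of order at most $k$, which defines the effective dimension. Put
$$
\Lambda(c,\varepsilon)=\min\Bigl\{\sum_{A\in\mathcal U}|\lambda_A| \;:\; \max_{u\in\mathcal U}\Bigl|c_u-\sum_{A\supseteq u}\lambda_A\Bigr|\le\varepsilon\Bigr\}.
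$$
This linear program is feasible by Möbius inversion.

**Theorem 5.1.** *There are absolute constants $\varepsilon_0,C_1,C>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$. Consider the task of estimating $\Theta_c$ to within $\varepsilon$, with probability at least $2/3$, for all models with $|f|\le1$.*

(i) *The task can be solved with $\lceil48\Lambda(c,\varepsilon/2)^2/\varepsilon^2\rceil$ independent pick-freeze pairs.*

(ii) *If it can be solved with budget $T\ge1$ and at most $m$ calls per exploration, then*
$$
\Lambda\bigl(c,\,C_1\varepsilon\log(1/\varepsilon)\bigr)^2\le C\,T\min(T,m)\,p^3\log^5(pT/\varepsilon).
$$

Thus, if a family of generalized indices can be estimated on all bounded models with a number of calls polynomial in $p$ and $1/\varepsilon$, then pick-freeze pairs also achieve a polynomial cost.

## 6. Discussion

In the range (2.1), a complete analysis of a bounded model requires $T\min(T,m)$ to reach about $e^{2\Gamma_p}$, and this is also enough. That product is the order of the number of pairs of calls that can share input values. The intrinsic noise and the kind of index do not affect the leading exponent.

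The result concerns exponents. The constant $\kappa$ is large, and we do not claim that the procedure is competitive for moderate $p$. The lower bound uses rough functions, so it does not apply to classes with smoothness bounds. It also needs inputs with many levels. With two equally likely levels, each $g_u$ is a single Fourier term, and the large ones are found at polynomial cost [7, 11].

Some questions are left open. First, Algorithm 3.2 uses $p$ rounds, and we do not know whether a design fixed in advance attains the same constant. Second, the exact exponent for fixed $\varepsilon$ is not determined. Third, one would like to know for which $c$ the true cost is near $\Lambda$ and for which it is near $\Lambda^2$.

## Appendix A. Proofs

Propositions 3.2 and 4.2 are proved in Appendix C.

**Proof of Theorem 3.1.** For the upper bound, apply Theorem 3.5 with $k=p$ and $\delta/2$, and note that $\log(2p\log(2p))\le\delta\Gamma_p/2$.

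A procedure that solves either task orders the two indices of Theorem 4.3 with error probability at most $1/3<2/5$. Hence $T^2$ and $Tm$ both exceed $e^{(2-\delta)\Gamma_p}$, which gives the lower bound. The models in Theorem 4.3 are deterministic, so the two kinds of indices coincide on them. ∎

**Proof of Corollary 3.3.** Averaging over redrawn coordinates in $R\cup O$ leaves $g_u$ unchanged if $u$ avoids $R\cup O$, and gives zero otherwise. A uniform subset of $I_j$ of size $a$ avoids $u$ with probability $\binom{t_j}{a}/\binom ha$, where $t_j=|I_j\setminus u|$. Hence
$$
\alpha_j=\frac{\mathbf 1(|\omega|\le\Omega)}{W}\sum_{u\cap O=\emptyset}P_{j,\omega}\bigl[\,|I_j\setminus u|,h\bigr]\,g_u(X).
$$
Orthogonality, Proposition 3.2(ii) and $\sum_uV_u\le1$ give $\mathrm E\alpha_j^2\le M^2/W^2$.

Let $t=|I\setminus u|$. The split gives $t_1=s$ with probability $\binom hs\binom h{t-s}/\binom kt$. Multiplying the expansions (C.2) of $P_{1,\omega}$ and $P_{2,\omega}$ shows that the average of $P_{1,\omega}[t_1,h]\,P_{2,\omega}[t_2,h]$ over the split is
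$$
\sum_s\frac{\binom hs\binom h{t-s}}{\binom kt}P_{1,\omega}[s,h]\,P_{2,\omega}[t-s,h]=(P_{1,\omega}P_{2,\omega})[t,k]. \tag{A.1}
$$
Therefore
$$
W^2\,\mathrm E\alpha_1\alpha_2=\sum_{u\cap O=\emptyset}V_u\int_{-\Omega}^\Omega(P_{1,\omega}P_{2,\omega})\bigl[\,|I\setminus u|,k\bigr]\,\mu(d\omega),
$$
and Proposition 3.2(iii) applies. ∎

**Proof of Proposition 3.4.** Let $K=\lceil16\log(1/\zeta)\rceil$. If $r<3K$, average $U_1U_2$ over $\lceil\zeta^{-2}\rceil$ explorations with one repetition each. This meets the stated bound.

Otherwise, let $J\ge0$ be the largest integer with $3K4^J\le r$ and $4^J\le\sigma^{-2}$. For $0\le l<J$, let $\iota_l$ indicate that at least one of the two sample means from $K4^l$ repetitions exceeds $2^{-l}$ in absolute value. Put $\iota_{-1}=0$ and $\iota_J=1$.

An exploration of level $l\in\{0,\dots,J\}$ returns
$$
\xi_l=(\iota_l-\iota_{l-1})\,\overline U_1\overline U_2 .
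$$
The means $\overline U_j$ use $4^l$ repetitions. The quantities $\iota_l$, $\iota_{l-1}$ and $\overline U_1\overline U_2$ use disjoint batches, so at most $3K4^l$ repetitions are made. By conditional independence and telescoping, $\sum_l\mathrm E\xi_l=\mathrm E\alpha_1\alpha_2$.

Let $D=\max(|\alpha_1|,|\alpha_2|)$. The conditional second moment of $\overline U_1\overline U_2$ is at most $\min\{1,(D^2+4^{-l})^2\}$. By Hoeffding's inequality, a mean of $K4^l$ repetitions has an error above $2^{-l-1}$ with probability at most $2e^{-K/8}\le2\zeta^2$. So, outside an event of conditional probability $8\zeta^2$:

- both indicators equal one if $D>2^{2-l}$;
- both equal zero if $D\le2^{-l-1}$ and $l<J$.

Now use $P(D>2^{-l-1})\le4^{l+1}\sigma^2$ and $\zeta\le\sigma^2\le4^{-J}$. For $l<J$,
$$
\mathrm E\xi_l^2\le17^2\,16^{-l}\,4^{l+1}\sigma^2+8\zeta^2\le1200\cdot4^{-l-J}.
$$
For $l=J$ we have $\mathrm E\xi_J^2\le17^2\,16^{-J}+8\zeta^2$, so the final bound holds too.

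Average $\xi_l$ over $\lceil1200(J+1)4^{-l-J}\zeta^{-2}\rceil$ independent explorations, and sum over $l$. The variance is at most $\zeta^2$. Since $4^{-l-J}\ge\zeta^2$, the number of repetitions is at most $CK(J+1)^24^{-J}\zeta^{-2}$. Finally, $4^{-J}\le4\max(\sigma^2,3K/r)$ and $J+1\le C\log(1/\zeta)$. ∎

**Proof of Theorem 3.5.** We first estimate the unnormalized components, with $k$ even and $\delta\le1/20$. Apply Proposition 3.4 with
$$
\sigma^2=2M^2/W^2,\qquad \zeta=\varepsilon/(2W^2),\qquad r=\lfloor m/2\rfloor ,
$$
and multiply the estimator by $W^2$. Each exploration uses $X$ and one further copy per call, as Definition 2.1 requires. By Corollary 3.3 and Chebyshev's inequality, the result is within $2\varepsilon$ of $V(I,O)$ with probability at least $3/4$. The number of calls is at most
$$
C\bigl(M^2W^2+W^4/m\bigr)\varepsilon^{-2}\log^4(2W^2/\varepsilon)\le e^{13\delta\Gamma_k}\bigl(e^{\Gamma_k}+e^{2\Gamma_k}/m\bigr).
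$$
This handles a single component.

Algorithm 3.2 computes at most $2p/\varepsilon$ estimates. Take each to be the median of $\lceil C\log(p/\varepsilon)\rceil$ independent copies. Then all are accurate with probability at least $3/4$. On this event, every set kept at step $j$ has $V(I,[j]\setminus I)>\varepsilon$. These quantities sum to at most one over $I\subseteq[j]$, so the algorithm does not abort.

If $|u|\le k$ and $u$ is not in the final list, then $I=u\cap[j]$ was discarded at some step $j$. In that case $V_u\le V(I,[j]\setminus I)\le5\varepsilon$. Thus all errors are at most $5\varepsilon$. The budget is multiplied by at most $p\log(2p)e^{\delta\Gamma_k}$.

To normalize, run the above with $v_0\varepsilon/20$ in place of $\varepsilon$, and with $k$ rounded up to an even number. The two denominators are functions of $\mathrm EY$, $\mathrm EY^2$ and $\mathrm Eg(X)^2$. They can be estimated to within $v_0\varepsilon/4$, with probability $11/12$, from $C(v_0\varepsilon)^{-2}$ explorations of two calls at the same point. Each ratio then has error at most $(v_0\varepsilon/2)/(3v_0/4)<\varepsilon$.

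These changes multiply $\Gamma_k$ by a factor that tends to one as $\kappa\to\infty$. Running the argument with $\min(\delta,1)/20$ in place of $\delta$ completes the proof. ∎

**Proof of Proposition 4.1.** Take $Q=\lceil C_0pT^4/\gamma^2\rceil$ and $B^2=C_0\log(1/\gamma)$, where $C_0$ is a large absolute constant. Identify the cells with $[Q]^p$. For $u\in\mathcal U$, let $G^u(x)$ depend only on $x_u\in[Q]^u$, and let all these values be independent standard normal variables. Put
$$
G_i=\sum_{u\in\mathcal U}\sqrt{w^i_u}\,G^u,\qquad H_i=\max(-B,\min(G_i,B)).
$$
Note that $\sum_uw^i_u\le2$.

(i) Norms are those of $L^2[0,1]^p$. Let $\widetilde G^u$ be the component of $G^u$ indexed by $u$ in Sobol's decomposition. It is the projection of a standard normal array of size $Q^{|u|}$ on a subspace of dimension $(Q-1)^{|u|}$. Hence
$$
\mathrm E\|G^u-\widetilde G^u\|^2\le p/Q,\qquad \mathrm E\bigl|\|\widetilde G^u\|^2-1\bigr|\le p/Q+\sqrt{2/Q}.
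$$
Put $\widetilde G_i=\sum_u\sqrt{w_u^i}\,\widetilde G^u$, so that $V_u(\widetilde G_i)=w^i_u\|\widetilde G^u\|^2$. Independence gives $\mathrm E\|G_i-\widetilde G_i\|^2\le2p/Q$. The Gaussian tail bound gives $\mathrm E\|G_i-H_i\|^2\le8e^{-B^2/4}$.

For any two functions, the Cauchy–Schwarz inequality yields
$$
\sum_u|V_u(F)-V_u(F')|\le\|F-F'\|\,(\|F\|+\|F'\|).
$$
Since $\mathrm E\|H_i\|^2$ and $\mathrm E\|\widetilde G_i\|^2$ are at most $2$,
$$
\mathrm E\sum_{u\in\mathcal U}|V_u(H_i)-w_u^i|\le C\bigl(\sqrt{p/Q}+e^{-B^2/8}\bigr)\le\gamma/200 .
$$
Markov's inequality proves (i).

(ii) We may let the procedure observe $G_i$, since this determines $H_i$. Let $A(x,x')$ be the set of coordinates on which two cells agree. The covariance matrix of $G_i$ is
$$
K_i(x,x')=\sum_{\emptyset\ne u\subseteq A(x,x')}w_u^i .
$$
It dominates the identity because $w^i_{[p]}\ge1$. The entries of $\Delta=K_1-K_0$ are at most $\eta(w)$ in absolute value. They vanish when $A(x,x')=\emptyset$.

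Condition on the random numbers of the procedure, including its copies of $X$. Add $T+2$ dummy cells that carry independent standard normal values under both laws. Replace repeated visits to a cell, and unused calls, by visits to new dummy cells. Exactly $T$ distinct cells are then observed.

If $m\ge T$, Lemma B.1 applies with $R=T\eta(w)^2$.

If $m<T$, at most $T^2$ values of each input are drawn. Except with probability $pT^4/Q\le1/20$, the values of each input fall in distinct grid intervals. On that event, keep only the dummy cells and the cells that some exploration can reach. Cells of different explorations agree in no coordinate, so Lemma B.1 applies with $R=m\eta(w)^2$.

In both cases the logarithm of the number of cells is at most $Cp\log(pT/\gamma)$. Averaging over the random numbers proves (ii). ∎

**Proof of Theorem 4.3.** We may assume $\delta\le1$. Put $\delta'=\delta/7$ and $\gamma=\varepsilon^{1-\delta'}$. Apply Proposition 4.2 with $\Omega^2=8(1-2\delta')pL$. For large $\kappa$,
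$$
w_{[p]}\ge e^{-(1-2\delta')L-C\sqrt L}\ge\gamma,\qquad
\eta(w)\le2e^{L-(1-2\delta')\Gamma_p}\le e^{-(1-3\delta')\Gamma_p}\le\gamma/10 .
$$
Take $H_0,H_1$ from Proposition 4.1. Let $\chi(s)=(-1)^{\lfloor2Qs\rfloor}$ and
$$
f_i(x)=\frac12\chi(x_1)+\frac1{4B}\Bigl(H_i(x)+\sqrt{1+\gamma/2}\;\chi(x_2)\Bigr).
$$
The functions $\chi(x_1)$ and $\chi(x_2)$ are orthogonal to each other and to all functions constant on cells. So $|f_i|\le1$ and $1/4\le\operatorname{Var}f_i\le1$, and $f_i\in\mathcal M_p$. Moreover,
$$
16B^2\bigl(V_{[p]}(f_i)-V_{\{2\}}(f_i)\bigr)=V_{[p]}(H_i)-V_{\{2\}}(H_i)-1-\gamma/2 .
$$
We have $w^0_{[p]}=1$, $w^1_{[p]}\ge1+\gamma$ and $0\le w^i_{\{2\}}\le\eta(w)$. On the event of Proposition 4.1(i), the right-hand side is therefore at least $0.3\gamma$ for $i=1$, and at most $-0.3\gamma$ for $i=0$. The two indices then differ by at least $0.3\gamma/(16B^2)>2\varepsilon$, and their order reveals $i$.

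A call to $f_i$ is equivalent to a call to $H_i$. By assumption,
$$
\eta(w)\sqrt{T\min(T,m)}\le e^{-\delta'\Gamma_p/2},\qquad \log T\le2\Gamma_p .
$$
So the distance in Proposition 4.1(ii) is at most $1/10$ for large $\kappa$. For some $i$, the procedure run on $f_i$ then gives the answer associated with $1-i$ with probability at least $9/20$. With probability at least $2/5$, this happens on the event of (i). Some realization of $f_i$ in that event has the required property. ∎

**Proof of Theorem 5.1.** (i) Let $\lambda$ attain $\Lambda=\Lambda(c,\varepsilon/2)$, and put $\lambda_\emptyset=-\sum_{A\in\mathcal U}\lambda_A$. If $\Lambda=0$, return zero.

A pair $(Y,Y^A)$ sharing the inputs in $A$ has $\mathrm EYY^A=\sum_{u\subseteq A}V_u$. So $\sum_{A\subseteq[p]}\lambda_A\mathrm EYY^A$ is within $\varepsilon/2$ of $\Theta_c$. Drawing $A$ with probability proportional to $|\lambda_A|$ gives an unbiased estimator of this sum, bounded by $2\Lambda$. Average independent copies and apply Chebyshev's inequality.

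(ii) Put $\gamma=C_1\varepsilon\log(1/\varepsilon)$, which lies in $[\varepsilon,1/2]$ for small $\varepsilon_0$. Suppose that $\Lambda=\Lambda(c,\gamma)>0$. By linear programming duality,
$$
\Lambda=\max\Bigl\{\sum_uc_uw_u-\gamma\sum_u|w_u| \;:\; \eta(w)\le1\Bigr\}.
$$
A maximizer has $\sum_u|w_u|\ge\Lambda$. After rescaling it, we get
$$
\sum_u|w_u|=1,\qquad \eta(w)\le1/\Lambda,\qquad \sum_uc_uw_u\ge\gamma .
$$
Consider the models $H_i/B$ from Proposition 4.1. On the events of (i), their values of $\Theta_c$ lie in two intervals separated by at least $0.8\gamma/B^2$. This exceeds $2\varepsilon$ if $C_1$ is large. As in the previous proof, success with probability $2/3$ forces the total variation distance above $1/10$. Proposition 4.1(ii) gives the claim. ∎

## Appendix B. Sequential observation of a Gaussian vector

For a fixed design, the next bound holds without logarithms. The lemma shows that choosing the points sequentially gains at most logarithmic factors. This is needed for the sharp constant.

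We use Burkholder's inequality [2]: if a martingale starts at zero and has increments $D_i$, then $\|(\sum D_i^2)^{1/2}\|_q\le(q-1)\|\sum D_i\|_q$ for $q\ge2$.

**Lemma B.1.** *Let $K_0,K_1$ be covariance matrices indexed by a set of $n\ge3$ points, both dominating the identity. Let $\Delta=K_1-K_0$. A deterministic rule observes a centered Gaussian vector $G$ at distinct points $x_1,\dots,x_T$, each chosen from the previous observations. Suppose that, whatever is observed,*
$$
\sum_{t=1}^T\Delta(x,x_t)^2\le R\qquad\text{for all }x .
$$
*Then the total variation distance between the laws of the observations under $K_0$ and $K_1$ is at most $C\sqrt{TR}\,\log(2T)\log^{3/2}n$.*

*Proof.* Let $K_s=K_0+s\Delta$ for $0\le s\le1$. The observations determine the selected points. Their density under $K_s$ is the Gaussian density whose covariance is $K_s$ restricted to these points. Let $\mathcal S$ be the derivative of its logarithm in $s$. The total variation distance is at most $\frac12\int_0^1\mathrm E_s|\mathcal S|\,ds$. So we fix $s$ and bound $\mathrm E\mathcal S^2$.

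Apply Gram–Schmidt to the coordinate vectors $e_{x_1},\dots,e_{x_T}$ in the inner product given by $K_s$. Call the result $q_1,\dots,q_T$. The vector $q_t$ is known before the $t$th observation, and $\xi_t=q_t^\top G$ is standard normal given the past.

The inverse of the restricted covariance is $\sum_tq_tq_t^\top$, and it is dominated by the identity. Hence $|q_t|\le1$ and, for every vector $z$,
$$
\sum_t(q_t^\top z)^2\le\sum_tz(x_t)^2 . \tag{B.1}
$$
Taking for $z$ a column of $\Delta$ gives
$$
\sum_t(\Delta q_t)(x)^2\le R\qquad\text{for all }x. \tag{B.2}
$$

Put $z_t=\sum_{r\le t}\xi_r\Delta q_r$. Differentiating the Gaussian log-density gives
$$
\mathcal S=\sum_t\xi_t\,q_t^\top z_{t-1}+\frac12\sum_t(\xi_t^2-1)\,q_t^\top\Delta q_t .
$$
All these terms are orthogonal, so
$$
\mathrm E\mathcal S^2=\mathrm E\sum_t(q_t^\top z_{t-1})^2+\frac12\,\mathrm E\sum_t(q_t^\top\Delta q_t)^2 .
$$
The vector $q_t$ is supported on the selected points. By (B.2), the second sum is at most $\sum_t\sum_r(\Delta q_t)(x_r)^2\le TR$.

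For the first sum we use the dyadic decomposition of Rademacher and Menshov. Let $J=1+\lfloor\log_2T\rfloor$. For $0\le j<J$, let $\mathcal D_j$ partition $\{1,\dots,T\}$ into consecutive blocks of length $2^j$, the last possibly shorter. Write $z_\tau$ for the increment of $(z_t)$ over a block $\tau$.

Each $z_{t-1}$ is a sum of such increments, at most one for each $j$. The Cauchy–Schwarz inequality and (B.1), which holds pathwise, give
$$
\sum_t(q_t^\top z_{t-1})^2\le J\sum_j\sum_{\tau\in\mathcal D_j}\sum_t(q_t^\top z_\tau)^2\le JT\sum_j\max_x\sum_{\tau\in\mathcal D_j}z_\tau(x)^2 .
$$
For fixed $x$, the process $z_t(x)$ is a martingale with conditionally Gaussian increments. By (B.2), $\mathrm Ee^{\lambda z_T(x)}\le e^{\lambda^2R/2}$ for all $\lambda$. Thus $\|z_T(x)\|_{2a}^2\le CaR$ for $a\ge1$.

Burkholder's inequality, applied to the block increments, gives
$$
\Bigl\|\sum_{\tau\in\mathcal D_j}z_\tau(x)^2\Bigr\|_a\le Ca^3R .
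$$
With $a=\log n$, the expected maximum over $x$ is at most $n^{1/a}Ca^3R\le CR\log^3n$. Therefore $\mathrm E\mathcal S^2\le CTRJ^2\log^3n$. ∎

## Appendix C. Calculations in the unit disc

Write $z=\tanh^2\theta$ with $\theta=r+iy$. We have $|\sinh\theta|^2=\sinh^2r+\sin^2y$ and $|\cosh\theta|^2=\sinh^2r+\cos^2y$. Hence, for $|y|\le\pi/4$,
$$
\frac{1-|z|}{|1-z|}=\cos2y,\qquad |z|+|1-z|=1+\frac{2\sin^2y}{\sinh^2r+\cos^2y}\le1+2\tan^2y . \tag{C.1}
$$
The unit disc corresponds to the strip $|y|<\pi/4$. This is the source of the constant $\pi$ in $\Gamma_k$. Since $\theta$ and $-\theta$ give the same $z$, we take $y\ge0$.

If $\Phi$ is a polynomial of degree at most $n$, the numbers $\Phi[t,n]$ are its Bernstein coefficients:
$$
\Phi(z)=\sum_{t=0}^n\Phi[t,n]\binom ntz^t(1-z)^{n-t}. \tag{C.2}
$$
For any power series,
$$
\binom nt\Phi[t,n]=\text{the coefficient of }z^t\text{ in }(1-z)^{-(n-t+1)}\Phi(z). \tag{C.3}
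$$
Both identities are checked on monomials, using $\binom nt\binom ta/\binom na=\binom{n-a}{t-a}$.

**Lemma C.1.** *Let $\Phi$ be holomorphic in the unit disc. Let $0\le t\le n$ and $\rho=(t+1)/(n+2)$. Then*
$$
|\Phi[t,n]|\le\frac{n+1}{n-t+1}\sqrt{8(t+1)}\;\max_{|z|=\rho}|\Phi(z)|(\cos2y)^{n-t+1}.
$$

*Proof.* By (C.3), Cauchy's estimate and (C.1), $|\Phi[t,n]|$ is at most the displayed maximum divided by
$$
\binom nt\rho^t(1-\rho)^{n-t+1}=\frac{n-t+1}{n+1}\,P\bigl(\mathrm{Bin}(n+2,\rho)=t+1\bigr).
$$
By Stirling's bounds, a binomial variable with integer mean $j\geq1$ equals $j$ with probability at least $1/\sqrt{8j}$. ∎

**Proof of Proposition 3.2.** For complex $\xi$, both $|\cos\xi|$ and $|\sin\xi/\xi|$ are at most $e^{|\operatorname{Im}\xi|}$. Also $|\theta/\sqrt z|\le1/(1-|z|)$. So, for $|\omega|\le\Omega$,
$$
|\Phi_{j,\omega}(z)|\le\frac{e^{\Omega y/2}}{1-|z|}. \tag{C.4}
$$

(i) Apply Cauchy's estimate on $|z|=d/(d+1)$. Each coefficient of $\Phi_{j,\omega}$ of order at most $d$ is bounded by $e(d+1)e^{\pi\Omega/8}$. Thus
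$$
\|P_{j,\omega}\|_1\le2^b\,e\,(d+1)^2e^{\pi\Omega/8}.
$$
Since $\Omega=(4/\pi)\sqrt{1+4\delta}\,\Gamma_k$, we have $\pi\Omega/8\le(1/2+\delta)\Gamma_k$ and $b\log2\le\delta\Gamma_k+1$. This proves (i).

(ii) By (C.2), $P_{j,\omega}[t,h]=0$ for $t>d$. For $t\le d$,
$$
P_{j,\omega}[t,h]=\frac{\binom dt}{\binom ht}\,\Phi_{j,\omega}[t,d],\qquad \frac{\binom dt}{\binom ht}\le(1-t/h)^b .
$$
Lemma C.1, (C.4) and $\cos2y\le e^{-2y^2}$ give
$$
|\Phi_{j,\omega}[t,d]|\le k^3\exp\Bigl(\min\Bigl\{\frac{\Omega^2}{32(d-t+1)},\ \frac{\pi\Omega}8\Bigr\}\Bigr).
$$
Let $\beta=e^{-1/\delta}$. There are two cases.

- If $1-t/h\le\beta$, then $(1-t/h)^{b/2}\le e^{-\Omega/2}\le e^{-\pi\Omega/8}$.
- Otherwise $d-t+1\ge\beta h-b\ge\beta k/4$ for large $\kappa$, and the first term in the minimum is at most $2L/\beta$.

In both cases a factor $(1-t/h)^{b/2}\le e^{-bt/k}$ is left over. Therefore
$$
|P_{j,\omega}[t,h]|\le k^3e^{2L/\beta}e^{-bt/k}\le Me^{-bt/k}. \tag{C.5}
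$$
This proves (ii).

(iii) For large $\kappa$ we have $N\ge k/2$. If $t>\delta N$, the algebraic identity (A.1) and the bound (C.5) give
$$
|(P_{1,\omega}P_{2,\omega})[t,k]|\le k^6e^{4L/\beta}e^{-\delta^2\Omega/2}\le\varepsilon .
$$

Now let $t\le\delta N$, so that $t\le d$. Put
$$
\Psi_\omega(z)=\Phi_{1,\omega}(z)\Phi_{2,\omega}(z)=\frac{\sin\omega\theta}{\omega\sqrt z}.
$$
The series $P_{1,\omega}P_{2,\omega}$ and $(1-z)^{2b}\Psi_\omega$ agree up to order $d$. Since $k-2b=N$, identity (C.3) gives
$$
(P_{1,\omega}P_{2,\omega})[t,k]=\frac{\binom Nt}{\binom kt}\,\Psi_\omega[t,N].
$$
Differentiating (3.1) gives $\mathrm E\,\Xi\sin(\Xi\theta)=2N\tanh\theta\,(\cosh\theta)^{-2N}$. In other words,
$$
\int\Psi_\omega(z)\,\mu(d\omega)=(1-z)^N ,
$$
with locally uniform convergence in the disc. The Bernstein coefficients of degree $N$ of the right-hand side are $\mathbf 1(t=0)$. Hence the error in (iii) is at most $|\mathcal R[t,N]|$, where
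$$
\mathcal R=\int_{|\omega|>\Omega}\Psi_\omega\,\mu(d\omega).
$$

Let $\ell(y)=-\log\cos y$ and $q=2(1-\delta)$. Let $q'$ be the exponent conjugate to $q$, and put $s=\Omega/(2Nq')$. For large $\kappa$, the number $s$ is small and $s\ge1/\Omega$. Then $|\omega|\le\Omega e^{s(|\omega|-\Omega)}$ for $|\omega|>\Omega$. By (3.1),
$$
|\mathcal R(z)|\le\frac{\mathrm E\bigl[|\Xi|e^{|\Xi|y}\mathbf 1(|\Xi|>\Omega)\bigr]}{2N\sqrt{|z|}}\le\frac{\Omega}{N\sqrt{|z|}}\exp\bigl(-s\Omega+2N\ell(s+y)\bigr).
$$
The function $\ell$ is convex. Its Taylor series starts with $y^2/2$ and has nonnegative coefficients, so $\ell(qy)\le(q/2)^2\ell(2y)$. Also $\ell(q's)\le(1+\delta)(q's)^2/2$ for large $\kappa$. Thus
$$
2N\ell(s+y)\le\frac{2N}{q}\ell(qy)+\frac{2N}{q'}\ell(q's)\le(1-\delta)N\ell(2y)+\frac{1+\delta}{q'}\,\frac{\Omega^2}{4N}.
$$
Since $N-t+1\ge(1-\delta)N$, the factor $(\cos2y)^{N-t+1}$ in Lemma C.1 absorbs the first term. The factor $|z|^{-1/2}=\sqrt{(N+2)/(t+1)}$ cancels $\sqrt{t+1}$. Using $(1-\delta)/q'=(1-2\delta)/2$, we obtain
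$$
|\mathcal R[t,N]|\le C\frac{\Omega}{\sqrt N}\exp\Bigl(-(1-2\delta)\frac{\Omega^2}{8N}\Bigr)\le C\sqrt L\,e^{-(1+\delta)L}\le\varepsilon .\qquad∎
$$

**Proof of Proposition 4.2.** For $u\subseteq[p]$, define
$$
\widetilde w_u=\frac{\sqrt p}{\pi}\int_{\mathbf R}(1-z)^{|u|}z^{p-|u|}\,\frac{e^{i\Omega\theta}}{(1-i\sqrt p\,\theta)^2}\,d\theta,\qquad z=\tanh^2\theta .
$$
The substitution $\theta\mapsto-\theta$ shows that $\widetilde w_u$ is real.

The integrand is holomorphic on $0\le\operatorname{Im}\theta\le\pi/4$ and decays there like $|\theta|^{-2}$. So the path may be moved to any line $\operatorname{Im}\theta=y$ in this strip. On such a line, the last factor has modulus at most $e^{-\Omega y}/(1+pr^2)$. The integral of this bound is $e^{-\Omega y}\pi/\sqrt p$.

*Partial sums.* We have $\sum_{u\subseteq A}(1-z)^{|u|}z^{p-|u|}=z^{p-|A|}$, and $|z|=1$ when $y=\pi/4$. So
$$
\Bigl|\sum_{u\subseteq A}\widetilde w_u\Bigr|\le e^{-\pi\Omega/4}
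$$
for all $A$, including $A=\emptyset$. Removing the term $u=\emptyset$ at most doubles this bound.

*Total mass.* For $0\le y\le\pi/4$ we have $1+2\tan^2y\le e^{2y^2}$. Indeed, with $a=\tan y\le1$, the logarithmic derivative of the left-hand side is
$$
4\Bigl(a-\frac{a^3}{1+2a^2}\Bigr)\le4\Bigl(a-\frac{a^3}3\Bigr)\le4y .
$$
Take $y=\Omega/(4p)$. By (C.1),
$$
\sum_u|\widetilde w_u|\le e^{-\Omega y+2py^2}=e^{-\Omega^2/(8p)}.
$$

*Top component.* Let $F(\omega)=\int_{\mathbf R}(\cosh\theta)^{-2p}e^{i\omega\theta}d\theta$. Euler's beta integral and the product formula for the gamma function give
$$
F(\omega)=F(0)\prod_{j\ge0}\Bigl(1+\frac{\omega^2}{4(p+j)^2}\Bigr)^{-1}\ge\sqrt{\frac\pi p}\,\exp\Bigl(-\frac{\omega^2}{4p-2}\Bigr).
$$
The inequality uses $\cosh\theta\le e^{\theta^2/2}$ and $\sum_{j\ge0}(p+j)^{-2}\le1/(p-1/2)$.

Since $(1-i\sqrt p\,\theta)^{-2}=\int_0^\infty ae^{-a}e^{ia\sqrt p\,\theta}da$, we get
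$$
\widetilde w_{[p]}=\frac{\sqrt p}\pi\int_0^\infty ae^{-a}F(\Omega+a\sqrt p)\,da\ge\frac{1-2/e}{\sqrt\pi}\exp\Bigl(-\frac{(\Omega+\sqrt p)^2}{4p-2}\Bigr),
$$
where only $0\le a\le1$ was kept. The constant exceeds $1/7$.

The vector $w_u=e^{\Omega^2/(8p)}\widetilde w_u$, $u\in\mathcal U$, has the three required properties. ∎
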